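# Optimal Sample Complexity of the Hyperparametric Diffusion Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many samples are needed to learn the hyperparametric Independent Cascade model, in which contagion probabilities are logistic functions of $d$ features. Suppose that at most $V$ nodes attempt an activation at once and that all edge probabilities lie in $[\lambda,1-\lambda]$, and put $\Lambda=\log\frac1\lambda$. Xiang et al. (KDD 2024) showed that maximum likelihood is $\varepsilon$-optimal with probability $1-\delta$ after $O\big(V^2\Lambda^2\varepsilon^{-2}(d\log\frac{BV\Lambda}{\varepsilon}+\log\frac1\delta)\big)$ samples, where $B$ bounds the hyperparameter. We prove that for $d,V\ge2$ the sample complexity is
$$
\Theta\left(\frac{V^2}{\Lambda}\,\log^2\Big(1+\frac{\Lambda}{\sqrt{\lambda V}}\Big)\cdot\frac{d+\log\frac1\delta}{\varepsilon^2}\right),
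$$
with absolute constants. Maximum likelihood attains this bound, and no algorithm that outputs a hyperparameter does better. The first factor is at most $V\Lambda\min\{V,1/\lambda\}$. We also find the optimal dependence on the loss of the best hyperparameter. In particular, the bound is linear in $V$ whenever that loss is bounded by a constant.

## 1 Introduction

Diffusion models describe how an activation travels through a network, whether it is a rumor among users or an outage among transmission lines. Their edge probabilities must be estimated from recorded cascades, and such records are often scarce. The hyperparametric Independent Cascade (IC) model of Kalimeris et al. [6] reduces the need for data by tying all probabilities to one vector $\theta\in\mathbb R^d$.

Xiang et al. [16] applied this model to cascading failures in power grids and sharpened its analysis. They proved that Maximum Likelihood Estimation (MLE) over $[-B,B]^d$ comes within $\varepsilon$ of the best expected log-likelihood, with probability $1-\delta$, from
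$$
O\left(\frac{V^2\Lambda^2}{\varepsilon^2}\Big(d\log\frac{BV\Lambda}{\varepsilon}+\log\frac1\delta\Big)\right) \tag{1}
$$
samples. To our knowledge, this is the best bound available, and no lower bound for the problem has been given.

The bound (1) charges every sample for the full range $V\Lambda$ of the loss. However, the two kinds of samples behave differently. When an activation fails, the loss can be of order $V\Lambda$, but it is convex. When an activation succeeds, the loss need not be convex, but it is at most $\Lambda$. The sample complexity is decided by how much curvature of the first kind can be canceled by the second. The answer is expressed by the function
$$
\Psi(\rho)=\frac{V\rho}{\Lambda}\,\tau(\rho)^2,\qquad \tau(\rho)=\log\Big(1+\frac{\Lambda}{\sqrt{\lambda(1+\rho)}}\Big), \tag{2}
$$
where $\rho$ is an upper bound on the expected loss $R^*$ of the best hyperparameter. One can always take $\rho=V$.

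Our contributions are the following.

- We show that MLE needs only $O\big(\Psi(\rho)(d+\log\frac1\delta)/\varepsilon^2\big)$ samples, for any $\rho\ge\max\{R^*,\varepsilon\}$ (Theorem 6). With no assumption beyond those of [16], this removes $B$ and the logarithm multiplying $d$ from (1). It also saves a factor of at least $\Lambda\max\{1,\lambda V\}$.
- We prove a matching lower bound for every learner that outputs a hyperparameter (Theorem 7). The two bounds agree up to an absolute constant, simultaneously in $d,V,\lambda,\rho,\varepsilon$ and $\delta$.
- For data generated by the model, we obtain a rate in $1/\varepsilon$, again with a lower bound (Theorem 9). We also note that the dependence on $V$ disappears if the learner need not output a diffusion model (Proposition 10).

Table 1 lists the main special cases.

**Table 1:** Optimal sample complexity, divided by $d+\log\frac1\delta$, up to constants.

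| Setting | Order |
|---|---|
| Any distribution, $V\le\lambda^{-\alpha}$ for a fixed $\alpha<1$ | $V^2\Lambda/\varepsilon^2$ |
| Any distribution, $V\ge\Lambda^2/\lambda$ | $V\Lambda/(\lambda\varepsilon^2)$ |
| $R^*\le1$ | $V\Lambda/\varepsilon^2$ |
| Data from the model, $V\le\lambda^{-1/2}$, $\varepsilon\ge\lambda^V$ | $V\Lambda/\varepsilon$ |

## 2 Related Work

*Learning diffusion models.* Narasimhan et al. [12] established PAC learnability of influence functions in the IC model [7], with one parameter per edge. Kalimeris et al. [6] replaced the number of edges by the dimension $d$. Xiang et al. [16] removed a factor exponential in $V$ from the Lipschitz constant used in that analysis, which led to (1). Both [6] and [16] use uniform convergence over the whole hypothesis space.

*Logistic regression* is the case $V=1$. Its loss is exp-concave, so for fixed $\lambda$ the sample complexity is $\tilde O(d/\varepsilon)$ [9]. Hazan et al. [4] proved a lower bound of order $\Lambda/\varepsilon^2$ in dimension two, valid while $\varepsilon$ is not exponentially small in $\Lambda$. We borrow their idea of an example that pushes the parameter into a region where other losses are almost linear. Learners that predict outside the model escape their bound [3, 5].

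*Fast and slow rates.* Comparing the risk at two points with the risk at their midpoint is a standard way to bound the variance of a convex loss [1, 8]. Conversely, several risk minimizers are known to cause slow rates [8, 10, 11]. Bounds that improve with the optimal risk appear in [13], and likelihood ratios under a correct model are studied in [15]. We also use the standard tools of chaining and peeling [2] and the testing bounds of Assouad and Le Cam [14].

What is new here is the analysis of the interaction between the convex and non-convex parts of the loss. For the upper bound, we show that a midpoint argument survives with an additive error $\Lambda$ that does not grow with $V$. For the lower bound, we use successful activations with two parents to cancel the curvature of failed activations with $V$ parents. As a result, and unlike in logistic regression, the rate $\varepsilon^{-2}$ persists for arbitrarily small $\varepsilon$.

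## 3 Diffusion Model

### 3.1 Hyperparametric IC Model

**Influence probability:** Each edge $(u,v)$ of a finite directed graph carries a feature vector $x_{uv}\in[-1,1]^d$. A newly active node $u$ activates $v$ with probability
$$
p_{uv}=\frac1{1+e^{-z_\theta(u,v)}},\qquad z_\theta(u,v)=\theta^{\mathsf T}x_{uv},
$$
independently of other attempts. We call $z_\theta(u,v)$ the *logit* of the edge.

**Samples:** A sample is a pair $(s,y)$. Here $s=(\mathcal V_s,v)$ consists of a target $v$ and a nonempty set $\mathcal V_s$ of *parents* that attempt to activate it. The sample is *positive* ($y=1$) if $v$ becomes active and *negative* ($y=0$) otherwise. The model assigns to $y=1$ the probability
$$
P_\theta(s)=1-\prod_{u\in\mathcal V_s}(1-p_{uv})=1-e^{-h_\theta(s)},\qquad h_\theta(s)=\sum_{u\in\mathcal V_s}\phi(z_\theta(u,v)),
$$
where $\phi(z)=\log(1+e^z)$.

### 3.2 Learning Problem

**Estimator:** The loss is the negative log-likelihood,
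$$
\ell_\theta(s,0)=h_\theta(s),\qquad \ell_\theta(s,1)=-\log\big(1-e^{-h_\theta(s)}\big).
$$
We observe $m$ i.i.d. samples from an arbitrary distribution $\mathcal D$. We write $\mathbb E$ for expectation under $\mathcal D$ and $\mathbb E_m$ for the sample average. An MLE is any minimizer $\hat\theta$ of $\mathbb E_m\ell_\theta$ over the hypothesis space $\mathcal H$. The risk is $R(\theta)=\mathbb E\ell_\theta$. We fix a minimizer $\theta^*\in\mathcal H$ of $R$ and put $R^*=R(\theta^*)$.

**Assumptions:** As in [6, 16], every sample has at most $V$ parents, and $p_{uv}\in[\lambda,1-\lambda]$ for every edge and every $\theta\in\mathcal H$. We take $\lambda\le1/4$, since a larger $\lambda$ can be replaced by $1/4$. Thus $\Lambda>1$, and all logits lie in $[-\Lambda,\Lambda]$.

The set $\mathcal H\subset\mathbb R^d$ may be any compact convex set containing $0$. This covers the cube $[-B,B]^d$ of [16], and also the part of a cube on which the constraint on $p_{uv}$ holds. Note that $R^*\le R(0)\le V\log2$.

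The letters $c,C$ denote positive absolute constants whose values may change from line to line.

## 4 Learnability

In this section, we bound the sample complexity of MLE and show that the bound is optimal. We first separate the Lipschitz constants of positive and negative samples. We then bound the curvature of the risk between near-optimal hypotheses, and turn this into a deviation bound by chaining. All proofs are in Appendix A.

**Definition 1 (Proper agnostic learning).** A possibly randomized algorithm *$(\varepsilon,\delta)$-learns* a family of distributions from $m$ samples if, for every $\mathcal D$ in the family, it outputs $\theta\in\mathcal H$ with $R(\theta)\le R^*+\varepsilon$ with probability at least $1-\delta$.

We measure distances in the seminorm $\|\theta\|=\max_{(u,v)}|\theta^{\mathsf T}x_{uv}|$. In this seminorm $\mathcal H$ lies in the ball of radius $\Lambda$, whatever the value of $B$.

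**Lemma 2 (Lipschitz Continuity).** *On $\mathcal H$, the loss $\ell_\theta(s,0)$ lies in $[0,V\Lambda]$ and is $V$-Lipschitz in $\theta$ with respect to $\|\cdot\|$. The loss $\ell_\theta(s,1)$ lies in $[0,\Lambda]$. Both $\ell_\theta(s,1)$ and $P_\theta(s)$ are $1$-Lipschitz.*

Let $\mu(u,v)$ be the probability that a sample is negative, has target $v$, and has $u$ among its parents. Then $\mu$ is a measure on edges, and negative samples contribute $\int\phi(z_\theta)\,d\mu$ to the risk. Define
$$
f_\theta=\ell_\theta-\ell_{\theta^*},\qquad \mathcal H_r=\{\theta\in\mathcal H:\mathbb Ef_\theta\le r\},\qquad j(z,z')=\frac{\phi(z)+\phi(z')}2-\phi\Big(\frac{z+z'}2\Big).
$$
The risk is not convex, and $\mathcal H_r$ may be disconnected. Nevertheless, the total convexity gap $j$ is bounded on $\mathcal H_r$ independently of $V$.

**Lemma 3 (Curvature Bound).** *Every $\theta\in\mathcal H_r$ satisfies*
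$$
\int j(z_\theta,z_{\theta^*})\,d\mu\le r+\Lambda. \tag{3}
$$
*Moreover, for $z,z'\in[-\Lambda,\Lambda]$ and $j=j(z,z')$,*
$$
(z-z')^2\le16\operatorname{arsinh}^2\sqrt{3j/\lambda}\le48j/\lambda, \tag{4}
$$
$$
(\phi(z)-\phi(z'))^2\le48\lambda^{-3/4}j\qquad\text{if }z'\le\Lambda/2. \tag{5}
$$

The analysis of [16] covers $\mathcal H$ at a single scale, which costs the logarithm in (1). We use the following form of the standard chaining bound instead.

**Lemma 4 (Chaining).** *Let $N$ be a seminorm on $\mathbb R^d$, and let $T\ni\theta^*$ be a set on which $N(\theta-\theta^*)\le1$. Let $(g_\theta)_{\theta\in T}$ be functions of a sample with $g_{\theta^*}=0$. Suppose that $0<a_0\le a$ and that, for all $\theta,\theta'\in T$,*
$$
|g_\theta-g_{\theta'}|\le bN(\theta-\theta'),\qquad \mathbb E(g_\theta-g_{\theta'})^2\le aN(\theta-\theta'),\qquad \mathbb Eg_\theta^2\le a_0 .
$$
*Put $D'=d\log\frac{2a}{a_0}+\log\frac1\delta$. Then, with probability at least $1-\delta$,*
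$$
\sup_{\theta\in T}|(\mathbb E-\mathbb E_m)g_\theta|\le C\Big(\sqrt{a_0D'/m}+bD'/m\Big).
$$

When $R^*$ is large, we apply Lemma 4 twice, with different seminorms. On edges whose optimal logit exceeds $\Lambda/2$, we split off a part of $f_\theta$ that is linear in $\theta$. This part carries the leading variance, and chaining loses no logarithm on it. By (5), the rest has a smaller variance, which absorbs the logarithm.

**Lemma 5 (Local Deviation).** *Let $\varepsilon,\delta\in(0,1)$, $\rho\ge\max\{R^*,\varepsilon\}$, $K\ge1$ and $D=d+\log\frac1\delta$. With probability at least $1-\delta$,*
$$
\sup_{\theta\in\mathcal H_{K\varepsilon}}|(\mathbb E-\mathbb E_m)f_\theta|\le C\left(\sqrt{\frac{K\Psi(\rho)D}m}+\frac{\Psi(\rho)D}{\varepsilon m}\right).
$$

Applying Lemma 5 at all dyadic values of $K$ gives our upper bound.

**Theorem 6 (Sample Complexity).** *Let $\varepsilon,\delta\in(0,1)$, let $\mathcal D$ be any distribution, and let $\rho\ge\max\{R^*,\varepsilon\}$. If*
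$$
m\ge C\,\Psi(\rho)\,\frac{d+\log\frac1\delta}{\varepsilon^2},
$$
*then with probability at least $1-\delta$, every MLE satisfies $R(\hat\theta)\le R^*+\varepsilon$. In particular, this holds with $\rho=V$ for every $\mathcal D$.*

The estimator does not need to know $\rho$. The next theorem shows that knowing it would not help.

**Theorem 7 (Lower Bound).** *Let $d,V\ge2$, $\lambda\le1/4$, and $\mathcal H=[-B,B]^d$ with $B\ge\Lambda$. Let $4\lambda^V\le\rho\le V$, $\varepsilon\le c\min\{\rho,1\}$ and $\delta\le1/16$. There is a graph with features satisfying the assumptions of Section 3 on which every algorithm that $(\varepsilon,\delta)$-learns the distributions with $R^*\le\rho$ needs*
$$
m\ge c\,\Psi(\rho)\,\frac{d+\log\frac1\delta}{\varepsilon^2}.
$$

Every distribution has $\lambda^V\le R^*\le V\log 2$, so the range of $\rho$ is complete up to a constant factor. Taking $\rho=V$ gives the formula in the abstract. That formula is not simply the minimum of the first two rows of Table 1. At $V=1/\lambda$, both rows equal $V^2\Lambda/\varepsilon^2$, whereas $\Psi(V)$ has order $V^2\log^2(1+\Lambda)/\Lambda$.

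## 5 Conclusion

We have characterized, up to absolute constants, the proper agnostic sample complexity of the hyperparametric IC model, and shown that MLE attains it at every level of the optimal risk. As in [16], the guarantee concerns i.i.d. samples and a global maximizer of the likelihood. We do not address the cost of computing that maximizer. The optimal rate for $d=1$, and for dependent samples taken from one cascade, remain open.

## A Proofs

We use two standard facts.

- *Covering.* A subset of the unit ball of a seminorm on $\mathbb R^d$ contains an $\eta$-net of size at most $(1+2/\eta)^d$.
- *Bernstein's inequality* [2]. If $|g|\le b$ and $\mathbb Eg^2\le a$, then $|(\mathbb E-\mathbb E_m)g|\le C(\sqrt{ax/m}+bx/m)$ with probability at least $1-2e^{-x}$.

We also need three properties of the functions in (2).

**(P1)** We have $\tau(\rho)\le\Lambda$, because $\Lambda\le2\sinh(\Lambda/2)$ gives $1+\Lambda e^{\Lambda/2}\le e^\Lambda$. Also $\tau(\rho)\le\Lambda/\sqrt{\lambda\rho}$. Hence $\Psi(\rho)\le V\Lambda\min\{\rho,1/\lambda\}$.

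**(P2)** If $\rho\le\lambda^{-\alpha}$ with $0\le\alpha<1$, then $\tau(\rho)\ge\log(1+\frac12\lambda^{-(1-\alpha)/2})\ge(1-\alpha)\Lambda/4$. In particular, $\Psi(\rho)\ge cV\Lambda\rho$ for $\rho\le\lambda^{-7/8}$.

**(P3)** The function $\Psi$ is increasing, since $\rho/(1+\rho)$ and $\sqrt{1+\rho}\,\tau(\rho)$ are increasing. Hence $\rho\tau(\rho)=\sqrt{\rho\Lambda\Psi(\rho)/V}$ is increasing. With (P2) for $\alpha=0$, this gives $\rho\tau(\rho)\ge\Lambda\min\{\rho,1\}/4$.

### A.1 Proof of Lemma 2

The ranges follow from $1-p_{uv}\ge\lambda$ and $P_\theta(s)\ge\lambda$. At the logit of an edge we have $\phi'=p_{uv}$ and $\phi=-\log(1-p_{uv})$, so $0\le\phi'\le\min\{1,\phi\}$. The derivative of $h=h_\theta(s)$ in a direction $\xi$ is therefore at most $\min\{V,h\}\|\xi\|$ in absolute value. This proves the claim for negative samples.

The functions $-\log(1-e^{-h})$ and $1-e^{-h}$ have derivatives of absolute value $1/(e^h-1)$ and $e^{-h}$. Both are at most $1/h$, and the chain rule gives the other two claims. ∎

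### A.2 Proof of Lemma 3

Let $R^-(\theta)=\int\phi(z_\theta)\,d\mu$. By Lemma 2, $R-\Lambda\le R^-\le R$ on $\mathcal H$. The midpoint $\bar\theta=(\theta+\theta^*)/2$ lies in $\mathcal H$, so $R^-(\bar\theta)\ge R^*-\Lambda$. Therefore
$$
\int j(z_\theta,z_{\theta^*})\,d\mu=\frac{R^-(\theta)+R^-(\theta^*)}2-R^-(\bar\theta)\le\Big(R^*+\frac r2\Big)-(R^*-\Lambda),
$$
which proves (3).

Put $\bar z=(z+z')/2$. Expanding $e^{2j}=(1+e^z)(1+e^{z'})/(1+e^{\bar z})^2$ gives
$$
j=\tfrac12\log(1+\zeta^2),\qquad \zeta=\frac{|e^{z/2}-e^{z'/2}|}{1+e^{\bar z}}=\frac{\sinh(|z-z'|/4)}{\cosh(\bar z/2)}. \tag{6}
$$
Since $\frac12\log2>\frac13$, it follows that $3j\ge\min\{1,\zeta^2\}$.

If $\zeta\le1$, then $\sinh(|z-z'|/4)\le\zeta e^{\Lambda/2}\le\sqrt{3j/\lambda}$. If $\zeta>1$, then $4\operatorname{arsinh}\sqrt{3j/\lambda}\ge4\log\lambda^{-1/2}=2\Lambda\ge|z-z'|$. Together with $\operatorname{arsinh}x\le x$, this proves (4).

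For (5), it suffices to show that $|\phi(z)-\phi(z')|\le4\lambda^{-3/8}\min\{1,\zeta\}$. Note that $\bar z\le3\Lambda/4$.

- If $\zeta>1$, the difference is at most $\phi(\Lambda)-\phi(-\Lambda)=\Lambda\le4\lambda^{-3/8}$.
- If $\zeta\le1$ and $\bar z\ge0$, it is at most $|z-z'|\le4\zeta\cosh(\bar z/2)\le4\zeta\lambda^{-3/8}$.
- If $\zeta\le1$ and $\bar z<0$, then $\phi'(x)\le e^{x/2}/2$ shows that it is at most $|e^{z/2}-e^{z'/2}|\le2\zeta$. ∎

### A.3 Proof of Lemma 4

Let $k=\lceil\log_2(a/a_0)\rceil$. For $i\ge0$, choose a $2^{-k-i}$-net in $T$ of size at most $(3\cdot2^{k+i})^d$, and let $\pi_i\theta$ be a point of it nearest to $\theta$. Then
$$
g_\theta=g_{\pi_0\theta}+\sum_{i\ge1}\big(g_{\pi_i\theta}-g_{\pi_{i-1}\theta}\big),
$$
and the series converges uniformly. As $\theta$ varies, the term with index $i\ge0$ ranges over at most $(3\cdot2^{k+i})^{2d}\le e^{C(i+1)D'}$ functions. Each of them is bounded by $3b2^{-i}$ and has second moment at most $3a_02^{-i}$.

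Apply Bernstein's inequality to all these functions, with total failure probability $\delta2^{-i-1}$ at index $i$. With probability at least $1-\delta$, the supremum is at most
$$
C\sum_{i\ge0}\left(\sqrt{\frac{2^{-i}(i+1)a_0D'}m}+\frac{2^{-i}(i+1)bD'}m\right).
$$
Summing the series completes the proof. ∎

### A.4 Proof of Lemma 5

Throughout, $T=\mathcal H_{K\varepsilon}$, $b=2V\Lambda$ and $N_0=\|\cdot\|/(2\Lambda)$. We have $N_0(\theta-\theta^*)\le1$ on $T$, and Lemma 2 gives $|f_\theta-f_{\theta'}|\le bN_0(\theta-\theta')$.

**Case 1: $\rho\le\lambda^{-7/8}$.** Losses are nonnegative, so
$$
(f_\theta-f_{\theta'})^2\le bN_0(\theta-\theta')\,(\ell_\theta+\ell_{\theta'}).
$$
On $T$ we have $R(\theta)\le\rho+K\varepsilon\le2K\rho$. Lemma 4 therefore applies with $a=a_0=8KV\Lambda\rho$, and bounds the supremum by
$$
C\big(\sqrt{KV\Lambda\rho D/m}+V\Lambda D/m\big).
$$
By (P2), $V\Lambda\varepsilon\le V\Lambda\rho\le C\Psi(\rho)$, and the claim follows.

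**Case 2: $\rho>\lambda^{-7/8}$.** By (P2), (P3) and $\Lambda\le8\lambda^{-1/8}$,
$$
V\Lambda^2\lambda^{-3/4}\le8V\Lambda\lambda^{-7/8}\le C\Psi(\rho). \tag{7}
$$
Put $J=2K\Lambda$. By (3), $\int j(z_\theta,z_{\theta^*})\,d\mu\le J$ on $T$. For any function $F$ on edges, the Cauchy–Schwarz inequality gives
$$
\mathbb E\Big[(1-y)\Big(\sum_{u\in\mathcal V_s}F(u,v)\Big)^2\Big]\le V\int F^2\,d\mu. \tag{8}
$$
Let $U$ be the set of edges with $z_{\theta^*}>\Lambda/2$. Since $\phi(z)\ge z$ and $R^*\le\rho$, we have $\mu(U)\le M:=2\rho/\Lambda$. Write $f_\theta=g^{(1)}_\theta+g^{(2)}_\theta$, where
$$
g^{(1)}_\theta(s,y)=(1-y)\sum_{u\in\mathcal V_s:\,(u,v)\in U}(\theta-\theta^*)^{\mathsf T}x_{uv}.
$$
We bound each part with failure probability $\delta/2$.

*The linear part.* Let $\chi(x)=\operatorname{arsinh}^2\sqrt x$. Its inverse $x\mapsto\sinh^2\sqrt x$ is a power series with nonnegative coefficients. Hence $\chi$ is increasing and concave, with $\chi(0)=0$. We apply (4) and then Jensen's inequality, after adding to $U$ an atom of mass $M-\mu(U)$ on which $j=0$. For $\theta\in T$, this gives
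$$
V\int_U(z_\theta-z_{\theta^*})^2\,d\mu\le16VM\,\chi\Big(\frac{3J}{\lambda M}\Big)=\frac{32V\rho}\Lambda\,\chi\Big(\frac{3K\Lambda^2}{\lambda\rho}\Big)\le768K\Psi(\rho)=:a_1 .
$$
The last step uses $1/\rho\le2/(1+\rho)$, $\chi(6Kx)\le6K\chi(x)$ and $\operatorname{arsinh}x\le2\log(1+x)$. Define the seminorm
$$
N_1(\xi)=\max\Big\{N_0(\xi),\ \Big(\frac V{a_1}\int_U(\xi^{\mathsf T}x_{uv})^2\,d\mu\Big)^{1/2}\Big\}.
$$
Then $N_1(\theta-\theta^*)\le1$ on $T$. The increments of $g^{(1)}$ are bounded by $bN_1$. By (8), their second moments are at most $a_1N_1^2\le2a_1N_1$. Lemma 4 with $a=a_0=2a_1$ yields
$$
\sup_{\theta\in T}|(\mathbb E-\mathbb E_m)g^{(1)}_\theta|\le C\big(\sqrt{K\Psi(\rho)D/m}+V\Lambda D/m\big). \tag{9}
$$

*The remainder.* On positive samples, $g^{(2)}_\theta=f_\theta$. On negative samples, the identity $\phi(z)-z=\phi(-z)$ shows that $g^{(2)}_\theta$ is a sum over the parents of terms
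$$
\phi(\pm z_\theta)-\phi(\pm z_{\theta^*}),
$$
with the minus sign exactly on $U$. In every term, $\pm z_{\theta^*}\le\Lambda/2$. Also $j(-z,-z')=j(z,z')$ by (6). Thus (5), (8) and Lemma 2 give
$$
\mathbb E\big(g^{(2)}_\theta\big)^2\le48VJ\lambda^{-3/4}+\Lambda^2\le49VJ\lambda^{-3/4}.
$$
Define the seminorm
$$
N_2(\xi)=\max\Big\{N_0(\xi),\ \Big(\frac\lambda{48J}\int(\xi^{\mathsf T}x_{uv})^2\,d\mu\Big)^{1/2}\Big\}.
$$
By (4), $N_2(\theta-\theta^*)\le1$ on $T$. Since $\phi$ and the positive loss are $1$-Lipschitz, the increments of $g^{(2)}$ are bounded by $bN_2$. By (8), their second moments are at most
$$
(48VJ/\lambda+4\Lambda^2)N_2^2\le(100VJ/\lambda)N_2 .
$$
Apply Lemma 4 with $a=100VJ/\lambda$ and $a_0=49VJ\lambda^{-3/4}$. Since $\log(2a/a_0)\le C\Lambda$, we obtain
$$
\sup_{\theta\in T}|(\mathbb E-\mathbb E_m)g^{(2)}_\theta|\le C\Big(\sqrt{KV\Lambda^2\lambda^{-3/4}D/m}+V\Lambda^2D/m\Big). \tag{10}
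$$
Adding (9) and (10), and using (7) and $\varepsilon<1$, completes the proof. ∎

### A.5 Proof of Theorem 6

Let $D=d+\log\frac1\delta$ and $m\ge C_1\Psi(\rho)D/\varepsilon^2$. For each integer $k\ge1$, apply Lemma 5 with $K=2^k$ and failure probability $\delta2^{-k}$. This replaces $D$ by at most $2kD$. With probability at least $1-\delta$, for all $k\ge1$,
$$
\sup_{\theta\in\mathcal H_{2^k\varepsilon}}|(\mathbb E-\mathbb E_m)f_\theta|\le C\varepsilon\Big(\sqrt{k2^k/C_1}+k/C_1\Big)\le2^{k-1}\varepsilon, \tag{11}
$$
provided that the absolute constant $C_1$ is large enough.

Suppose that (11) holds and that $\mathbb Ef_\theta>\varepsilon$. Choose $k\ge1$ with $2^{k-1}\varepsilon<\mathbb Ef_\theta\le2^k\varepsilon$. Then $\mathbb E_mf_\theta>0$, so $\theta$ has a larger empirical loss than $\theta^*$ and is not an MLE. ∎

### A.6 Proof of Theorem 7

We first combine the arguments of Assouad and Le Cam [14]. The *affinity* of two distributions $P,Q$ on a finite set is $\sum_x\sqrt{P(x)Q(x)}$.

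**Lemma 8 (Testing).** *Let $0<\beta\le1/2$ and $\delta\le1/16$. Let $\mathcal D_\omega$, for $\omega\in\{\pm1\}^n$, be distributions such that $\mathcal D_\omega$ and $\mathcal D_{\omega'}$ have affinity at least $1-k\beta/n$ whenever $\omega$ and $\omega'$ differ in $k$ coordinates. Suppose that, for every $\omega$, an algorithm given $m$ samples from $\mathcal D_\omega$ outputs with probability at least $1-\delta$ a sign vector that differs from $\omega$ in at most $n/8$ coordinates. Then $m\ge c(n+\log\frac1\delta)/\beta$.*

*Proof.* For any test between two distributions of affinity $\alpha$ based on $m$ samples, the two error probabilities sum to at least $\frac12\alpha^{2m}$ [14, Chapter 2]. For vectors at distance $k$, this is at least $\frac12e^{-4k\beta m/n}$.

Take $k=1$ and draw $\omega$ uniformly. Each coordinate of the output is wrong with probability at least $\frac14e^{-4\beta m/n}$. The expected fraction of wrong coordinates is at most $\frac18+\delta\le\frac3{16}$. Hence $4\beta m\ge n\log\frac43$.

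Now take $k=n$. The success events for $\omega$ and $-\omega$ are disjoint, so $2\delta\ge\frac12e^{-4\beta m}$. Hence $4\beta m\ge\log\frac1{4\delta}\ge\frac12\log\frac1\delta$. ∎

**Features.** Let $n=d-1$ and write $\theta=B(w_0,w_1,\dots,w_n)$ with $w_i\in[-1,1]$. Put $A=\log\frac{1-\lambda}\lambda$. Then $\max\{1,\frac34\Lambda\}\le A\le\Lambda$ and $e^{-A}\le\frac43\lambda$.

Since $B\ge\Lambda$, any logit $\alpha w_0+\alpha'w_i$ with $|\alpha|+|\alpha'|\le A$ is realized by a feature vector in $[-1,1]^d$. Its probability lies in $[\lambda,1-\lambda]$ on all of $\mathcal H$. Each sample below has its own target and its own parents. All other edges have feature vector $0$. Given $\omega\in\{\pm1\}^n$, we call a coordinate $i\ge1$ *wrong* if $\omega_iw_i\le0$.

**Distributions.** Let $\tau=\tau(\rho)$, let $c_1\le1/4$ be an absolute constant chosen in Step 2, and set
$$
t=c_1\tau,\qquad q=\frac\rho{80V\Lambda},\qquad \kappa=\frac{\min\{1,\rho/\Lambda\}}{80},\qquad \gamma=\frac{32\varepsilon}{qVt}.
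$$
By (P1), $t\le A/2$. By (P3), $qVt\ge c_1\min\{\rho,1\}/320$, so $\gamma\le1$ if the constant $c$ in the theorem is small enough. The distribution $\mathcal D_\omega$ is given below, where $1\le i\le n$ and $\sigma=\pm1$.

| Sample | $y$ | Parents and their logits | Probability |
|---|---|---|---|
| anchor | 0 | $V$ parents, each $-w_0$ | $\rho/(4V)$ |
| probe $(i,\sigma)$ | 0 | $V$ parents, each $(A-t)w_0+\sigma tw_i$ | $q(1-\gamma\sigma\omega_i)/(2n)$ |
| pair $i$ | 1 | two parents, $\frac A2(-w_0+w_i)$ and $\frac A2(-w_0-w_i)$ | $\kappa/n$ |
| filler | 1 | $V$ parents, each $Aw_0$ | the rest |

The first three rows have total probability at most $\frac14+\frac1{40}$. At any hypothesis with $w_0=1$, the four rows contribute at most $\rho/4$, $\rho/80$, $\rho/80$ and $2\lambda^V\le\rho/2$ to the risk. Hence $R^*\le\rho$.

**Step 1: the risk decreases in $w_0$.** The anchor contributes at most $-\frac\rho4\cdot\frac1{1+e}<-\frac\rho{16}$ to $\partial R/\partial w_0$. The probes contribute at most $qVA\le\rho/80$. By Lemma 2, the pairs contribute at most $\kappa A/2\le\rho/160$. The contribution of the filler is nonpositive. Thus $\partial R/\partial w_0<0$ on $\mathcal H$, and it suffices to bound the excess risk from below when $w_0=1$.

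In that case, up to an additive constant,
$$
R=\frac1n\sum_{i=1}^n\big[F(w_i)-\gamma qV\omega_i\,\phi_{\rm o}(w_i)\big],\qquad F=\kappa G+qV\phi_{\rm e}. \tag{12}
$$
Here $\phi_{\rm e}$ and $\phi_{\rm o}$ are the even and odd parts of $w\mapsto\phi(A-t+tw)$, and
$$
G(w)=-\log\big(1-e^{-H(w)}\big),\qquad H(w)=\phi\big(\tfrac A2(-1+w)\big)+\phi\big(\tfrac A2(-1-w)\big).
$$

**Step 2: the minimizers of $F$ are far from $0$.** The function $H$ is even and strictly convex, so $G$ is even and strictly decreasing in $|w|$. Hence $(G(\frac12)-G(1))/A$ is a positive continuous function of $A\in[1,\infty)$. As $A\to\infty$ it tends to $1/4$, because $G(\frac12)=A/4+o(1)$ and $G(1)\to\log2$. So there is an absolute constant $c_0>0$ with
$$
G(\tfrac12)-G(1)\ge c_0\Lambda .
$$

The function $\phi_{\rm e}$ increases in $|w|$. For $j(A,A-2t)$, the quantity $\zeta$ in (6) is at most $e^{-A/2}(e^t-1)$. Therefore
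$$
\phi_{\rm e}(1)-\phi_{\rm e}(0)=j(A,A-2t)\le\tfrac12e^{-A}(e^t-1)^2\le\lambda(e^t-1)^2 .
$$
By convexity of the exponential, (P1) and the definition of $\tau$,
$$
e^t-1\le2c_1(e^{\tau/2}-1)\le2c_1\min\{e^{\Lambda/2},\,e^\tau-1\}\le2c_1\lambda^{-1/2}\min\{1,\Lambda/\sqrt\rho\}.
$$
Combining the last two displays gives
$$
qV\big(\phi_{\rm e}(1)-\phi_{\rm e}(0)\big)\le\frac{4c_1^2}{80}\min\{\rho/\Lambda,\Lambda\}\le4c_1^2\kappa\Lambda .
$$
Fix $c_1$ so that $4c_1^2<c_0$. For $|w|\le\frac12$ we then have $F(w)\ge\kappa G(\frac12)+qV\phi_{\rm e}(0)>F(1)$. Thus the even function $F$ has a minimizer $\bar w\in(\frac12,1]$.

**Step 3: the cost of a wrong coordinate.** Since $A-2t\ge0$ and $\phi'\ge\frac12$ on $[0,\infty)$, we have $\phi_{\rm o}(w)\ge tw/2$ for $w\in[0,1]$. If coordinate $i$ is wrong, its bracket in (12) is at least $F(\bar w)$. At $w_i=\omega_i\bar w$, the same bracket is at most
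$$
F(\bar w)-\gamma qVt/4=F(\bar w)-8\varepsilon .
$$
So each wrong coordinate adds at least $8\varepsilon/n$ to the excess risk. A hypothesis with excess risk at most $\varepsilon$ therefore has at most $n/8$ wrong coordinates.

**Step 4: testing.** If $\omega$ and $\omega'$ differ in $k$ coordinates, the affinity of $\mathcal D_\omega$ and $\mathcal D_{\omega'}$ is
$$
1-\frac{kq}n\big(1-\sqrt{1-\gamma^2}\big)\ge1-\frac{kq\gamma^2}n .
$$
Lemma 8 applies to the signs of the learner's output, with $\beta=q\gamma^2\le\frac12$. Finally,
$$
\frac1\beta=\frac{qV^2t^2}{1024\,\varepsilon^2}=\frac{c_1^2}{81920}\cdot\frac{\Psi(\rho)}{\varepsilon^2}
$$
and $n\ge d/2$, which completes the proof. ∎

## B Additional Formal Results

### B.1 Data Generated by the Model

Call $\mathcal D$ *well specified* if $\Pr[y=1\mid s]=P_{\theta^*}(s)$ for some $\theta^*\in\mathcal H$. Such a $\theta^*$ minimizes $R$.

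**Theorem 9.** *Let $\varepsilon,\delta\in(0,1)$. MLE $(\varepsilon,\delta)$-learns the well-specified distributions from $m\ge CW/\varepsilon$ samples, where*
$$
W=V\Lambda\Big(d+\log\frac1\delta\Big)+d\log\frac1\varepsilon .
$$
*Conversely, let $d\ge2$, $V\le\lambda^{-1/2}$, $\mathcal H=[-B,B]^d$ with $B\ge\Lambda$, $\varepsilon\le c$ and $\delta\le1/16$. Then, on some graph satisfying the assumptions of Section 3, every algorithm that $(\varepsilon,\delta)$-learns these distributions needs $cV\Lambda(d+\log\frac1\delta)/\varepsilon$ samples. The two bounds match when $\varepsilon\ge\lambda^V$.*

*Proof.* Let $\psi(x)=e^{-x}-1+x$, which is at least $\frac13\min\{x^2,|x|\}$. The function $e^{-f_\theta}$ is a likelihood ratio, so $\mathbb Ee^{-f_\theta}=1$ and
$$
\mathbb Ef_\theta=\mathbb E\psi(f_\theta)\ge\tfrac13\,\mathbb E\min\{f_\theta^2,|f_\theta|\}. \tag{13}
$$

*Upper bound.* Let $\bar f_\theta$ be $f_\theta$ clipped to $[-1,1]$, and let $g_\theta=f_\theta-\bar f_\theta$. Both are $V$-Lipschitz in $\theta$. On $\mathcal H_r$, (13) gives $\mathbb E\bar f_\theta^2\le3r$ and $\mathbb E|g_\theta|\le3r$.

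With $N_0$ and $b$ as in A.4, we have $(g_\theta-g_{\theta'})^2\le bN_0(\theta-\theta')(|g_\theta|+|g_{\theta'}|)$. So Lemma 4 applies to $g_\theta$ on $\mathcal H_r$, with $a=a_0=12V\Lambda r$.

For $\bar f_\theta$, apply Bernstein's inequality on an $\varepsilon/(16V)$-net of $\mathcal H_r$ for $\|\cdot\|$. The net has at most $(33V\Lambda/\varepsilon)^d\le e^{CW}$ points. Passing from the net to $\mathcal H_r$ adds at most $\varepsilon/8$ to the deviation.

Take $r=2^k\varepsilon$ with failure probability $\delta2^{-k}$. With probability at least $1-\delta$, for all $k\ge1$,
$$
\sup_{\theta\in\mathcal H_{2^k\varepsilon}}|(\mathbb E-\mathbb E_m)f_\theta|\le\frac\varepsilon8+C\Big(\sqrt{2^k\varepsilon\, kW/m}+kW/m\Big).
$$
If $m$ is a large enough multiple of $W/\varepsilon$, the right side is at most $2^{k-1}\varepsilon$. We conclude as in A.5.

*Lower bound.* Use the coordinates and conventions of A.6, and generate the labels from $\theta^*=B(1,\omega)$. With probability $1-q$, where $q\le\frac12$ is chosen below, the sample has one parent with logit $w_0$. For each $(i,\sigma)$, with probability $q/(2n)$ it has $V$ parents, each with logit $\frac A4(w_0-3\sigma w_i)$.

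The excess risk is an average of Kullback–Leibler divergences. If $w_0<\frac12$, the one-parent sample alone contributes at least an absolute constant, which exceeds $\varepsilon$.

Suppose that $w_0\ge\frac12$ and that coordinate $i$ is wrong. On the sample $(i,\omega_i)$, the true logit is $-A/2$. Since $V\le\lambda^{-1/2}$, its label is $0$ with probability at least $\exp(-Ve^{-A/2})\ge\frac14$. The logit under $\theta$ is at least $A/8$, so for this label
$$
f_\theta\ge V\big(\phi(A/8)-\phi(0)\big)\ge VA/16\ge1/16 .
$$
By (13), the excess risk is at least $c_2qV\Lambda/n$ times the number of wrong coordinates, for an absolute constant $c_2>0$.

Set $q=8\varepsilon/(c_2V\Lambda)$, which is at most $\frac12$ for small $c$. Then excess risk at most $\varepsilon$ allows at most $n/8$ wrong coordinates. Distributions whose sign vectors differ in $k$ coordinates have affinity at least $1-kq/n$. Lemma 8 with $\beta=q$ completes the proof. ∎

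### B.2 Predicting without a Diffusion Model

Our lower bounds concern learners that output a hyperparameter, and hence edge probabilities from which cascades can be simulated. If only the one-step activation probability is wanted, Lemma 2 and a known aggregation theorem remove the dependence on $V$.

**Proposition 10.** *There is an algorithm that, for every $\mathcal D$, uses*
$$
O\Big(\frac1\varepsilon\Big(d\log\frac{2\Lambda}\varepsilon+\log\frac2\varepsilon\,\log\frac1\delta\Big)\Big)
$$
*samples and outputs a function $s\mapsto Q(s)\in(0,1)$ whose expected log-loss is at most $R^*+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* We use [5, Theorem 1 and Proposition 1]. For a $1$-exp-concave loss with values in $[0,M]$, where $M\ge1$, and a finite class $\mathcal F$, they give an estimator whose excess risk over $\mathcal F$ is at most $(2\log|\mathcal F|+8M\log\frac1\delta)/m$ with probability at least $1-\delta$.

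Let $\eta=\varepsilon/4$. Let $\mathcal F$ consist of the functions $(P_\theta+\eta)/(1+2\eta)$, for $\theta$ in an $\eta$-net of $\mathcal H$ for $\|\cdot\|$. Then $|\mathcal F|\le(3\Lambda/\eta)^d$. On the convex hull of $\mathcal F$, the log-loss is $1$-exp-concave and at most $M=\log(6/\varepsilon)$.

By Lemma 2, the member of $\mathcal F$ given by a net point nearest to $\theta^*$ assigns each label at least $1/(1+2\eta)$ times its probability under $\theta^*$. Its risk is therefore at most $R^*+\varepsilon/2$. With the stated number of samples, the aggregation error is also at most $\varepsilon/2$. ∎
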